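# Boosting with Memory by Leaving One Learner Out

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Brukhim, Hazan and Lu showed that, for convex $\beta$-smooth losses with memory $H$, one can combine $N$ copies of a weak learner with regret $R(T)$ on linear losses into a learner with regret $2\beta D^2HT/N+R(T)$ against the convex hull of the reference class. Here $D$ is the diameter of the prediction set. We prove that such a booster exists without using Frank–Wolfe steps, a recurrence or induction, and we replace the constant $2$ by $1$. Our booster averages the copies and trains each on the gradient computed with its own predictions left out. The weak learner may be deterministic, or randomized with a guarantee against adaptive adversaries. We also give a short derivation of the bound for the original algorithm.

## 1 Introduction

Boosting turns a learner that competes with a class of simple predictors into one that competes with their convex combinations. In a dynamical system a decision also affects later costs, so the losses have memory. The main theorem of Agarwal, Brukhim, Hazan and Lu [1, Theorem 3.3] shows that boosting remains possible for such losses.

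Their proof follows online gradient boosting [3]. The weak learners form a chain, each making one Frank–Wolfe step from the combination of its predecessors. The analysis derives a recurrence for the errors of these partial combinations and solves it by induction.

In this paper we remove the chain. Suppose that the booster predicts the plain average of $N$ learners. By convexity, it would suffice for each learner to have low regret against the gradients at that average. We cannot simply pass it these gradients, because they depend on its current prediction, and a learner is not promised low regret against an opponent who sees its move. So we delete its prediction from the average first. This moves the average by $O(1/N)$, and by smoothness it moves the gradient by $O(1/N)$. That perturbation is the only error in the proof.

### 1.1 Our contributions

We prove the following bounds for convex $\beta$-smooth losses with memory $H$ on a convex prediction set of diameter $D$. Both are against $\operatorname{conv}(\mathcal F)$, and both use $N$ copies of a weak learner with regret $R(T)$ against $\mathcal F$ on linear losses.

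| Algorithm | Weight of copy $i$ | Analysis | Regret |
|---|---|---|---|
| Leave-one-out (Theorem 3.3) | $1/N$ | one perturbation bound | $\beta D^2HT/N+R(T)$ |
| Dyna-Boost 1 of [1] (Theorem 3.4) | $2i/(N(N+1))$ | one telescoping sum | $2\beta D^2HT/(N+1)+R(T)$ |

The first row is our main contribution. It proves the existence of the booster claimed in [1], under the same assumptions and with half the excess regret. For a randomized weak learner, the bound holds in expectation whenever the learner's guarantee does so against adaptive adversaries.

The theorem in [1] also names a particular algorithm, and the second row covers that reading. Its proof is a streamlined form of the standard Frank–Wolfe analysis, and we claim no new idea for it.

### 1.2 Related work

**Online boosting.** The memoryless theorem is due to Beygelzimer, Hazan, Kale and Luo [3], and online learning with memory was developed in [2]. To our knowledge, the earlier proofs of the $O(T/N)$ bound that allow randomized weak learners all use the Frank–Wolfe recurrence.

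**Boosting with one learner.** The closest earlier argument is a remark in [3]; see also [8, Section 12.2.1]. A *deterministic* weak learner can be given the gradient at its own prediction, and it then has regret $R(T)$ against the convex hull by itself. This carries over to losses with memory, and in that special case it is shorter and stronger than our proof. It fails for randomized learners, as we recall in Section 3.1, and for these the order $T/N$ is unavoidable in general [3]. Our proof adds one estimate to this linearization argument so that it covers both kinds of learner. Noarov and Roth [9] use a single learner in a different way, for forecasting under squared loss.

**Leaving one out.** Fitting one component to the residual of the others is the idea of backfitting [7]. That one player has only $O(1/N)$ influence on an average is the familiar reason why Nash and Wardrop equilibria of aggregative games are close [10]. We borrow both ideas, but have not seen them used to prove this theorem.

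## 2 Setting and definitions

**Online regression with memory.** Let $\mathcal Y\subset\mathbb R^d$ be a convex set of diameter $D$.¹ We assume $0\in\mathcal Y$, which can be arranged by translation. For a sequence $(y_t)$ in $\mathcal Y$, boldface denotes its latest window,

$$\mathbf y_t=(y_t,y_{t-1},\dots,y_{t-H+1})\in\mathcal Y^H .$$

All sequences are padded with $0$ at times $t\le0$. In the Euclidean norm, $\mathcal Y^H$ has diameter $\sqrt H D$.

In round $t$ the player receives an example $x_t\in\mathcal X$ and predicts $y_t\in\mathcal Y$. As in [1], the adversary chooses a loss $\ell_t:\mathcal Y^H\to\mathbb R$ *simultaneously*: it may adapt to earlier rounds, but it does not see $y_t$. The player then observes $\ell_t$ and pays $\ell_t(\mathbf y_t)$.

For $f:\mathcal X\to\mathcal Y$, let $\mathbf f_t$ be the window of the sequence $(f(x_t))$. Given a class $\mathcal F$ of such functions and losses from a class $\mathcal L$, the booster's goal is to bound

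$$\mathrm{Regret}=\sup_{f\in\operatorname{conv}(\mathcal F)}\ \sum_{t=1}^T\big(\ell_t(\mathbf y_t)-\ell_t(\mathbf f_t)\big).$$

**Online boosting.** The booster runs copies $\mathcal A_1,\dots,\mathcal A_N$ of a weak learner $\mathcal A$, with independent randomness if $\mathcal A$ uses any. Copy $i$ predicts $a_t^i\in\mathcal Y$ and receives a linear loss $\mathbf p\mapsto\mathbf g_t^i\cdot\mathbf p$, with $\mathbf g_t^i$ in

$$\nabla\mathcal L=\{\nabla\ell(\mathbf q):\ell\in\mathcal L,\ \mathbf q\in\mathcal Y^H\}.$$

Its regret is

$$\mathrm{Regret}_i=\sup_{f\in\mathcal F}\ \sum_{t=1}^T\mathbf g_t^i\cdot(\mathbf a_t^i-\mathbf f_t).$$

The sum is affine in $f$, so this supremum is unchanged if $\mathcal F$ is replaced by $\operatorname{conv}(\mathcal F)$.

¹ Theorem 3.3 of [1] prints $D_X$ in its bound. The quantity needed in its proof is the diameter of the prediction set, which is what the revised version of [1] states.

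## 3 Main results

We work under the two assumptions of [1]. For a differentiable loss $\ell$, write

$$B(\mathbf p,\mathbf q)=\ell(\mathbf p)-\ell(\mathbf q)-\nabla\ell(\mathbf q)\cdot(\mathbf p-\mathbf q).$$

**Assumption 3.1.** Every $\ell\in\mathcal L$ is convex and $\beta$-smooth. That is, for all $\mathbf p,\mathbf q\in\mathcal Y^H$,

$$0\le B(\mathbf p,\mathbf q)\le\frac\beta2\|\mathbf p-\mathbf q\|^2 .$$

**Assumption 3.2.** Against every adversary that follows the protocol of Section 2 and chooses linear losses from $\nabla\mathcal L$, the learner $\mathcal A$ has regret at most $R(T)$ with respect to $\mathcal F$.

The bound in Assumption 3.2 may hold on every run or only in expectation. Our conclusions hold in the corresponding sense.

### 3.1 Boosting by Averaging

---

**Algorithm 1** Leave-one-out boosting

---

**Input:** weak learners $\mathcal A_1,\dots,\mathcal A_N$. For $t=1,\dots,T$:

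1. Receive $x_t$ and obtain the prediction $a_t^i$ of each $\mathcal A_i$.
2. Predict $y_t=\frac1N\sum_i a_t^i$ and receive $\ell_t$.
3. Pass to each $\mathcal A_i$ the linear loss given by $\ \mathbf g_t^i=\nabla\ell_t\big(\frac1N\sum_{k\ne i}\mathbf a_t^k\big)$.

---

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, for every $N\ge1$, Algorithm 1 satisfies*

$$\mathrm{Regret}\le\frac{\beta D^2HT}{N}+R(T).$$

**Proof.** Fix $f\in\operatorname{conv}(\mathcal F)$ and a round $t$, and drop the index $t$. For a given $i$, replace $\mathbf a^i$ in the average $\mathbf y$ first by $0$ and then by $\mathbf f$. This gives the points

$$\mathbf z=\mathbf y-\frac{\mathbf a^i}{N},\qquad \mathbf v=\mathbf y-\frac{\mathbf a^i-\mathbf f}{N}.$$

Both lie in $\mathcal Y^H$, within distance $\sqrt HD/N$ of $\mathbf y$, and $\mathbf g^i=\nabla\ell(\mathbf z)$. Expanding the definition of $B$ and applying Assumption 3.1 gives

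$$\big(\nabla\ell(\mathbf y)-\mathbf g^i\big)\cdot(\mathbf a^i-\mathbf f)=N\big(B(\mathbf v,\mathbf y)+B(\mathbf y,\mathbf z)-B(\mathbf v,\mathbf z)\big)\le\frac{\beta D^2H}{N}.\tag{3.1}$$

Hence, by convexity and (3.1),

$$\ell(\mathbf y)-\ell(\mathbf f)\ \le\ \frac1N\sum_{i=1}^N\nabla\ell(\mathbf y)\cdot(\mathbf a^i-\mathbf f)\ \le\ \frac1N\sum_{i=1}^N\mathbf g^i\cdot(\mathbf a^i-\mathbf f)+\frac{\beta D^2H}{N}.$$

Summing over $t$ and taking the supremum over $f$, we obtain on every run

$$\mathrm{Regret}\le\frac1N\sum_{i=1}^N\mathrm{Regret}_i+\frac{\beta D^2HT}{N}.\tag{3.2}$$

Finally, $\mathbf g_t^i$ lies in $\nabla\mathcal L$ and is chosen without seeing $a_t^i$. The adversary and the other copies therefore form a valid adversary for $\mathcal A_i$, and Assumption 3.2 bounds each $\mathrm{Regret}_i$ by $R(T)$. ∎

The equality in (3.1) is the three-point identity [4]. If smoothness is defined instead by a $\beta$-Lipschitz gradient, then the bound in (3.1) is just the Cauchy–Schwarz inequality, and neither $B$ nor $\mathbf v$ is needed.

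Since (3.2) holds on every run, it also transfers high-probability guarantees. If Assumption 3.2 holds with probability $1-\delta$, the theorem holds with probability at least $1-N\delta$.

**Why one learner is not enough.** Take $\mathcal Y=[-1,1]$, let $\mathcal F$ consist of the constants $\pm1$, and let $\ell_t(\mathbf y_t)=y_t^2/2$. The learner that samples from $\mathcal F$ by exponential weights satisfies Assumption 3.2 in expectation, with $R(T)=O(\sqrt T)$ [8]. Whatever feedback it receives, it predicts $\pm1$, so its regret against $0\in\operatorname{conv}(\mathcal F)$ is $T/2$. The one-learner argument of Section 1.2 thus cannot prove the theorem for this learner. Algorithm 1 has expected regret at most $4HT/N+O(\sqrt T)$.

### 3.2 The Bound for Dyna-Boost 1

The algorithm of [1] sets $y_t^0=0$ and

$$y_t^i=(1-\eta_i)\,y_t^{i-1}+\eta_i\,a_t^i,\qquad \eta_i=\frac2{i+1},\qquad i=1,\dots,N.$$

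It predicts $y_t^N$ and passes $\mathbf g_t^i=\nabla\ell_t(\mathbf y_t^{i-1})$ to $\mathcal A_i$. It obeys a weighted version of (3.2), which we prove in Appendix A.

**Theorem 3.4.** *Under Assumption 3.1, every run of Dyna-Boost 1 satisfies*

$$\mathrm{Regret}\le\sum_{i=1}^N\frac{2i}{N(N+1)}\,\mathrm{Regret}_i+\frac{2\beta D^2HT}{N+1}.$$

*If Assumption 3.2 also holds, then $\mathrm{Regret}\le 2\beta D^2HT/(N+1)+R(T)$.*

The chain has one advantage over averaging. If the examples and losses are fixed in advance, the feedback to $\mathcal A_i$ is independent of its own randomness. In that case Theorem 3.4 also serves randomized learners whose guarantee holds only on fixed sequences, a weaker condition than Assumption 3.2. We do not claim this for Algorithm 1, where a copy's past predictions can reach it through the other copies.

## 4 Conclusions

For smooth convex losses with memory, boosting to the convex hull follows from linearizing at the average of the weak learners and leaving each learner out of its own feedback. The term $\beta D^2HT/N$ is the cost of that omission. The argument needs no ordering of the learners and no step sizes.

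## A Appendix

### A.1 Proof of Theorem 3.4

We apply the usual weighted summation for the Frank–Wolfe method [5, 6] within a single round.

**Proof.** Fix $f\in\operatorname{conv}(\mathcal F)$ and a round $t$, and drop the index $t$. Put $C=\beta D^2H$ and $\delta_i=\ell(\mathbf y^i)-\ell(\mathbf f)$. Since $\mathbf y^i-\mathbf y^{i-1}=\eta_i(\mathbf a^i-\mathbf y^{i-1})$,

$$
\begin{aligned}
\delta_i&\le\delta_{i-1}+\eta_i\,\mathbf g^i\cdot(\mathbf a^i-\mathbf y^{i-1})+\tfrac12\eta_i^2C&&\text{(by smoothness)}\\
&\le(1-\eta_i)\,\delta_{i-1}+\eta_i\,\mathbf g^i\cdot(\mathbf a^i-\mathbf f)+\tfrac12\eta_i^2C&&\text{(as convexity gives }\mathbf g^i\cdot(\mathbf f-\mathbf y^{i-1})\le-\delta_{i-1}\text{)}.
\end{aligned}
$$

Multiplying by $i(i+1)$ gives

$$i(i+1)\,\delta_i-(i-1)i\,\delta_{i-1}\le 2i\,\mathbf g^i\cdot(\mathbf a^i-\mathbf f)+2C.$$

Over $i=1,\dots,N$, the left side sums to $N(N+1)\delta_N$. Therefore

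$$\ell(\mathbf y^N)-\ell(\mathbf f)\le\sum_{i=1}^N\frac{2i}{N(N+1)}\,\mathbf g^i\cdot(\mathbf a^i-\mathbf f)+\frac{2C}{N+1}.$$

Summing over $t$ and taking the supremum over $f$ proves the first claim. The weights sum to $1$, and $\mathbf g_t^i\in\nabla\mathcal L$ is chosen without seeing $a_t^i$, so Assumption 3.2 gives the second. ∎
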